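\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Which interval-valued return processes come from a continuous martingale?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interval-valued models such as Int-GARCH prescribe a law for the differences of successive daily [low, high] ranges without specifying a price. We determine when such a law is generated by a continuous martingale whose closing values are never observed. Given the initial range and bounded second moments, the law of the intervals determines explicitly the conditional distribution of each close given the intervals so far. It need not determine the distribution of a close-to-close return. The formula yields a necessary and sufficient condition for the martingale to exist. It also shows that the centers of the return intervals cannot be martingale differences unless the price is constant. Over stationary models, the predictable part of the center is bounded below in $L^p$ by a universal multiple of the range exactly when $p>2$. No nondegenerate stationary finite-variance model of the multiplicative Int-GARCH form comes from a continuous martingale. We give a modification that does, with the same scale recursion and an explicit likelihood.
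\end{abstract}

\section{Introduction}
The daily low and high of an asset have long been used to measure its volatility (\cite{Parkinson}, \cite{GK}, \cite{Chou}, \cite{CP}). Sun, Lian, Lu, Loveland and Blackhurst \cite{Sun} go further and replace the daily return itself by an interval. If $[L_t,H_t]$ is the range of the log price on day $t$, their return is
\begin{equation}\label{rt}
 r_t=[L_t-H_{t-1},\,H_t-L_{t-1}]=[\lambda_t-\delta_t,\,\lambda_t+\delta_t].
\end{equation}
Their Int-GARCH model sets $r_t=h_tv_t$, where $h_t$ is a predictable scale and the $v_t$ are i.i.d.\ random intervals whose centers have mean zero. Closing prices do not appear.

A point-valued GARCH model comes with a martingale price, obtained by summing the returns. An interval model does not, and the only sign of market efficiency in Int-GARCH is that the centers $\lambda_t$ are martingale differences. We therefore ask which laws for (\ref{rt}) can be produced by a continuous martingale, and how much such a law reveals about that martingale.

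Relations between a martingale and its extremes have been studied at length for a single period. Rogers \cite{Rogers} characterized the joint law of the maximum and the terminal value. Duembgen and Rogers \cite{DR} added the minimum and the order of the two extremes for a stopped simple random walk. Cox and Ob\l\'oj \cite{CO} found sharp bounds for double exit probabilities given the terminal law. In these problems the starting point is known and the terminal value is part of the data. Here both are hidden on every day, and they link each day to the next. Conditional laws given the extremes can be computed in a specified model, as Riedel \cite{Riedel} does for Brownian motion, but we leave the martingale arbitrary. A second line of work concerns the centers, which are the increments of the daily midrange. Working \cite{Working} noticed that time averages of a random walk have correlated increments, and Daniels \cite{Daniels} found the same effect for its midranges. Such calculations leave open whether stochastic volatility and leverage can cancel the effect.

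Our results fall into three groups. The first assumes that the initial range is given and that the return intervals have bounded second moments. We show that the law of the intervals determines the whole conditional distribution of the close given the intervals observed so far (Theorem \ref{thm:id}). It therefore determines the volatility forecast, although it need not determine the law of the daily return (Theorem \ref{thm:fake}). With the hidden variables eliminated, we obtain a necessary and sufficient condition for a martingale price to exist (Theorem \ref{thm:char}). The second group shows that under the same moment condition the Working--Daniels effect can never be canceled, and that the exponent two is the exact threshold (Theorem \ref{thm:center}). Thus the condition that expresses efficiency for point returns contradicts it for interval returns. Finally, we modify Int-GARCH so that it has a martingale price (Theorem \ref{thm:model}).

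Two of our tools are classical. The optional stopping identities are those behind \cite{AY} and \cite{Rogers}. The construction of a single day is an instance of Rost's embedding theorem \cite{Rost}. What we believe to be new is the recovery of the hidden closes from the law of the intervals, and what follows from it.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:real} treats identification and existence, Section \ref{sec:center} the centers, and Section \ref{sec:model} the modified model. Section \ref{sec:conc} concludes. All proofs and lemmas are collected in the Appendix.

\section{Preliminaries of price ranges}\label{sec:prelim}
For a random interval $P_t=[L_t,H_t]$, write $M_t=(L_t+H_t)/2$ and $R_t=H_t-L_t$. The return (\ref{rt}) is the set $P_t-P_{t-1}$ of all differences, and
\[
 \lambda_t=M_t-M_{t-1},\qquad \delta_t=(R_t+R_{t-1})/2.
\]
Given $P_0$, the sequences $(P_1,\dots,P_t)$ and $(r_1,\dots,r_t)$ determine each other. We normalize $M_0=0$.

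An \emph{interval model} is a law for $(\omega_0,P_1,P_2,\dots)$, where the initial information $\omega_0$ takes values in a Polish space and determines $P_0$. Put
\[
 \omega_t=(\omega_0,P_1,\dots,P_t),\qquad \cG_t=\sigma(\omega_t),\qquad E_t=E(\,\cdot\mid\cG_t).
\]
The model is \emph{stationary} if $\omega_0=(\lambda_j,R_j)_{j\le0}$ and the sequence $(\lambda_j,R_j)_{j\in\mathbb Z}$ is strictly stationary. It is \emph{ergodic} if this sequence is. In the stationary case we also use the filtration $\cF_t=\sigma(r_j:j\le t)$ of \cite{Sun}. Our moment condition is
\begin{equation}\tag{M}\label{M}
 \sup_{t\ge1}E(\lambda_t^2+\delta_t^2)<\infty.
\end{equation}
It holds whenever $\{r_t\}$ is weakly stationary in the sense of \cite{Sun}, and it implies $\sup_{t\ge0}ER_t^2<\infty$.

\begin{definition}
A realization of an interval model consists of a continuous martingale $(X_s)_{s\ge0}$ in some filtration $(\cA_s)$ and an $\cA_0$-measurable $\omega_0$, such that $X_0\in P_0$ and $(\omega_0,P_1,P_2,\dots)$ has the prescribed law when $P_t=X([t-1,t])$. A model that has a realization is called realizable.
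\end{definition}

For a realization, let $\pi_t$ be the conditional law of the close $X_t$ given $\cG_t$, and let
\[
 Y_t=E_tX_t,\qquad e_t=Y_t-M_t.
\]
Since $X_t\in P_t$ and $Y_t$ is a $\cG_t$-martingale,
\begin{equation}\label{e}
 |e_t|\le R_t/2,\qquad e_{t-1}=E_{t-1}(\lambda_t+e_t).
\end{equation}
Consecutive ranges meet, so $|\lambda_t|\le\delta_t$. More generally, we call any sequence of probability kernels $\pi_t=\pi_t(\omega_t,\cdot)$, $t\ge0$, with $\pi_t(P_t)=1$ a \emph{filter}.

We use the convention $0/0=0$ and the Green kernel
\[
 G_{a,b}(x,z)=\frac{(x\wedge z-a)(b-x\vee z)}{b-a}\,\one\{x,z\in[a,b]\}.
\]

\section{Martingale realizations of an interval model}\label{sec:real}
\subsection{Recovering the closing price}
Define, from the interval model alone,
\[
 \kappa_j=\frac{E_{j-1}R_j}{E_{j-1}R_j^2},\qquad
 w_{t,n}=\prod_{j=t+1}^{n}(1-\kappa_jR_j),\qquad w_{t,t}=1.
\]
Each factor has conditional second moment at most one, so $Ew_{t,n}^2\le1$.

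\begin{theorem}\label{thm:id}
Consider an interval model satisfying (\ref{M}). In every realization and for every $t\ge0$,
\begin{equation}\label{Y}
 Y_t=M_t+\sum_{n=t}^{\infty}E_t(w_{t,n}\lambda_{n+1}),
\end{equation}
where the series converges in $L^1$, and for every $x\in\mathbb R$,
\begin{equation}\label{pi}
 \int(z-x)^+\pi_t(dz)=E_t\big[(Y_{t+1}-x)\one\{H_{t+1}\ge x\}\big].
\end{equation}
In particular, all realizations give the same law to $(\omega_t,X_t)$.
\end{theorem}

With all weights equal to one, (\ref{Y}) would be the Beveridge--Nelson trend \cite{BN} of the midrange. The weights make the series converge to the expected close without stationarity, mixing or a lower bound on volatility.

\subsection{Volatility forecasting}
In \cite{Sun}, daily volatility is defined by averaging conditional variances over the points of $r_t$. For a realizable model no convention is needed.

\begin{corollary}\label{cor:vol}
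Under (\ref{M}), the forecast $\sigma_t^2=E_{t-1}(X_t-X_{t-1})^2$ is the same in all realizations, and
\begin{equation}\label{vol}
 \sigma_t^2=E_{t-1}\Big[\tfrac12R_t^2-\int(H_t-z)(z-L_t)\,\pi_t(dz)\Big].
\end{equation}
\end{corollary}

The identification does not extend to pairs of consecutive closes, even in the most familiar model.

\begin{theorem}\label{thm:fake}
Consider the interval model of a standard Brownian motion, with $P_0=\{0\}$. In every realization $X_t\sim N(0,t)$ for all integers $t\ge1$. There are, however, two realizations with different values of $E(X_2-X_1)^4$.
\end{theorem}

\subsection{Necessary and sufficient conditions}
Given a model and a filter, define for $t\ge1$ and $a\le x\le b$
\[
 U_t^x(a,b)=\int G_{a,b}(x,z)\,\pi_{t-1}(dz)
 -E_{t-1}\Big[\one\{P_t\subset(a,b)\}\int G_{a,b}(x,z)\,\pi_t(dz)\Big].
\]
We call the filter \emph{admissible} if, for all $t\ge1$ and $a'\le a\le x\le b\le b'$, almost surely
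\begin{equation}\label{adm}
 U_t^x(a',b')-U_t^x(a,b')-U_t^x(a',b)+U_t^x(a,b)\ge0.
\end{equation}
In the language of random sets, $U_t^x$ is required to have the monotonicity of a containment functional.

\begin{theorem}\label{thm:char}
(i) Suppose $ER_t<\infty$ for all $t\ge0$. A filter gives the conditional laws of the closes in some realization if and only if it is admissible.

(ii) A model satisfying (\ref{M}) is realizable if and only if the following three conditions hold:
\begin{enumerate}
\item[(a)] the series (\ref{Y}) converges in $L^1$ for every $t\ge0$;
\item[(b)] with $Y_t$ defined by (\ref{Y}), there is a filter, necessarily unique, that satisfies (\ref{pi});
\item[(c)] this filter is admissible.
\end{enumerate}
\end{theorem}

Every object in (ii) is computed from the law of the intervals. In (b), $\pi_t$ is the second derivative in $x$ of the right side of (\ref{pi}).

\section{Predictability of the centers}\label{sec:center}
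For $p>2$ put
\[
 c_p=\frac{a_p^3}{p},\qquad
 a_p=\begin{cases}(p-2)/18,&2<p\le3,\\ 3^{2-p}/(2p),&p>3.\end{cases}
\]

\begin{theorem}\label{thm:center}
(i) If a realizable model satisfies (\ref{M}) and $E_{t-1}\lambda_t=0$ for all $t\ge1$, then the price is constant in time.

(ii) Let $p>2$. If a realizable model has $\|R_t\|_p=K<\infty$ for all $t\ge0$, then for every $n\ge1$,
\[
 \frac1n\sum_{t=1}^n\|E_{t-1}\lambda_t\|_p\ge\Big(c_p-\frac1{2n}\Big)K.
\]
If the model is also stationary, then
\begin{equation}\label{gap}
 \|E(\lambda_t\mid\cF_{t-1})\|_p\ge c_p\|R_t\|_p\ge c_p\|\lambda_t\|_p.
\end{equation}

(iii) For each $q\ge2$ there is a stationary realizable model with
\[
 \Pb(R_t>x)=x^{-q}\quad(x\ge1),\qquad
 |E_{t-1}\lambda_t|\le\Big(\frac12-\frac1q\Big)R_{t-1}.
\]
Hence for $1\le p\le2$ no positive constant makes the first inequality in (\ref{gap}) valid for all stationary realizable models. Also, (i) fails if (\ref{M}) is weakened to bounded moments of every order below two.
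\end{theorem}

The constants $c_p$ have not been optimized. Part (iii) shows that the best constant is at most $1/2-1/p$. The consequence for Int-GARCH depends neither on the recursion for $h_t$ nor on the error distribution.

\begin{corollary}\label{cor:garch}
Let a stationary realizable model satisfy (\ref{M}). Suppose that $r_t=h_tv_t$, where $h_t>0$ is $\cF_{t-1}$-measurable and the random interval $v_t$ is independent of $\cF_{t-1}$. Then the price is constant in time.
\end{corollary}

\begin{remark}
With the Gamma errors of \cite{Sun} there is also an elementary obstruction. Any price path gives $\delta_{t-1}+\delta_{t+1}-\delta_t=(R_{t-2}+R_{t+1})/2\ge0$. This fails with positive probability if each radius has a positive conditional density on $(0,\infty)$. Corollary \ref{cor:garch} shows that changing the error law cannot produce a stationary finite-variance martingale model.
\end{remark}

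The dependence between centers also obeys an exact identity with no free parameters.

\begin{corollary}\label{cor:third}
Let a realizable model be stationary and ergodic, with $0<ER_1^3<\infty$. Put $\bar\lambda=E(R_1\lambda_1)/ER_1$. Then, in the sense of Ces\`aro summation,
\[
 \sum_{j=1}^{\infty}E\big[R_1(\lambda_1-\bar\lambda)\lambda_{1+j}\big]=\frac1{12}ER_1^3.
\]
\end{corollary}

\section{A realizable Int-GARCH model}\label{sec:model}
We keep the Int-GARCH(1,1,1) recursion
\begin{equation}\label{h}
 h_t=\mu+\alpha|\lambda_{t-1}|+\beta\delta_{t-1}+\gamma h_{t-1},\qquad t\ge2,
\end{equation}
with constants $\mu,h_1>0$ and $\alpha,\beta,\gamma\ge0$. The Gamma error is attached to the price range, in the spirit of Chou's range model \cite{Chou}. The location of the range is then governed by a filter.

Fix a nondegenerate interval $P_0$, and let $\pi_0$ be uniform on it. Let $f_t$ be the Gamma density with shape $k$ and scale $h_t$. Given $\cG_{t-1}$, let $(L_t,H_t)$ have the density
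\begin{equation}\label{dens}
 \frac{f_t(u-l)}{u-l}\,\pi_{t-1}([l,u]),\qquad l<u.
\end{equation}
Since $\int\pi_{t-1}([l,l+r])\,dl=r$, this is a probability density, and the variables $\eta_t=R_t/h_t$ are i.i.d.\ $\Gamma(k,1)$. Update the filter by
\begin{equation}\label{upd}
 \theta_t=\frac{\int_{P_t}(H_t-z)\,\pi_{t-1}(dz)}{R_t\,\pi_{t-1}(P_t)},\qquad
 \pi_t=\text{law of }L_t+R_t\,\mathrm{Beta}\Big(\frac{\theta_t}{\eta_t},\frac{1-\theta_t}{\eta_t}\Big).
\end{equation}
Here $0<\theta_t<1$ because $\pi_{t-1}$ has a density.

\begin{theorem}\label{thm:model}
For $k\ge1$, the model (\ref{h})--(\ref{upd}) has a realization in which $\pi_t$ is the conditional law of the close. If also $(\alpha+\beta)\sqrt{k(k+1)}+\gamma<1$, this is true of every realization, and
\[
 \sigma_t^2=E_{t-1}\Big[R_t^2\Big(\frac12-\frac{\theta_t(1-\theta_t)}{1+\eta_t}\Big)\Big].
\]
\end{theorem}

The log-likelihood is
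\[
 \sum_{t=1}^T\Big\{(k-2)\log R_t-k\log h_t-\frac{R_t}{h_t}-\log\Gamma(k)+\log\pi_{t-1}(P_t)\Big\}.
\]
It is computed recursively from incomplete beta functions. It is finite whenever $R_t>0$ and $|\lambda_t|<\delta_t$ for all $t$.

\section{Conclusion}\label{sec:conc}
For a continuous martingale with bounded daily second moments, the law of the ranges fixes the conditional distribution of each close and the volatility forecast. It need not fix the law of a daily return. This gives a precise form, and a limit, to the view in \cite{Sun} that interval returns can stand in for point returns. The same identities force the centers to be predictable, so an interval model needs a conditional mean even when the price has none.

We have assumed continuous trading, exactly recorded extremes and no drift. Overnight gaps and jumps are not covered. The best constants in (\ref{gap}) and the asymptotic theory of estimation for the model of Section \ref{sec:model} remain open.

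\section{Appendix}
\subsection{Proof of Theorem \ref{thm:id}}
\begin{proof}
Put $\phi_j=(E_{j-1}R_j)^2/E_{j-1}R_j^2\in[0,1]$. Then $E_{j-1}(1-\kappa_jR_j)^2=1-\phi_j$, so
\begin{equation}\label{energy}
 Ew_{t,n}^2+\sum_{j=t+1}^nE(w_{t,j-1}^2\phi_j)=1.
\end{equation}
We claim that for every $N>t$,
\begin{equation}\label{ind}
 e_t=\sum_{n=t}^{N-1}E_t(w_{t,n}\lambda_{n+1})+E_t(w_{t,N-1}e_N).
\end{equation}
For $N=t+1$ this is (\ref{e}). Lemma \ref{lem:os}(ii) with $g=1$ gives
\begin{equation}\label{orth}
 E_{N-1}(R_Ne_N)=0.
\end{equation}
The variable $w_{t,N-1}\kappa_NR_Ne_N=(w_{t,N-1}-w_{t,N})e_N$ is integrable, and $w_{t,N-1}\kappa_N$ is $\cG_{N-1}$-measurable. Therefore (\ref{orth}) and (\ref{e}) give
\[
 E_t(w_{t,N-1}e_N)=E_t(w_{t,N}e_N)=E_t(w_{t,N}\lambda_{N+1})+E_t(w_{t,N}e_{N+1}).
\]
This proves (\ref{ind}) by induction. By the Cauchy--Schwarz inequality, the remainder satisfies
\[
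 2E|w_{t,N-1}e_N|\le E\big[|w_{t,N-1}|\,\phi_N^{1/2}(E_{N-1}R_N^2)^{1/2}\big]
 \le\big[E(w_{t,N-1}^2\phi_N)\big]^{1/2}\|R_N\|_2.
\]
This tends to zero by (\ref{energy}) and (\ref{M}), which proves (\ref{Y}). Equation (\ref{pi}) is Lemma \ref{lem:os}(i). Its right side depends only on the model, and its values at rational $x$ determine $\pi_t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fake}}
\begin{proof}
The first assertion follows from Theorem \ref{thm:id}. For the second we exchange remaining trading times between paths that are in the same state. Exchanges of this kind are familiar from optimal Skorokhod embedding \cite{BCH}.

Let $W$ be a standard Brownian motion and $P_1=W([0,1])$. Let $T_0$ be the first time after $1$ at which $W$ hits an endpoint of $P_1$. Let $T$ be the first time after $1$ by which it has revisited both endpoints. The event $A=\{T<2\}$ has positive probability. Put
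\[
 \Sigma=(P_1,W([1,T]),W_T),\qquad D=(W_T-W_1)^2,\qquad S=2-T.
\]

We first show that $D$ and $S$ have atomless laws given $A$ and $\Sigma$. Let
\[
 \Xi=\big(P_1,\,W_{T_0},\,(W_{T_0+s}-W_{T_0})_{s\ge0}\big).
\]
Since $W([1,T])=W([T_0,T])$, both $\Sigma$ and $T-T_0$ are functions of $\Xi$. Given $P_1$, the variable $W_1$ is atomless, because the minimum, maximum and endpoint of Brownian motion have a joint density. So is $T_0$, an exit time from an interior starting point. Both stay atomless after conditioning on the two-valued $W_{T_0}$, on the independent increments after $T_0$, and on $A$. Given $\Xi$, the variable $S$ is an injective function of $T_0$. Likewise $D$ is an injective function of $W_1\in P_1$, since $W_T$ is an endpoint of $P_1$. Mixtures of atomless laws are atomless, so the claim follows.

Let $Q_D,Q_S$ be the quantile functions of these conditional laws. They are strictly increasing, and on $A$ we can write $D=Q_D(V)$ with $V$ conditionally uniform. Define
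\[
 S^+=Q_S(V),\qquad S^-=Q_S(1-V),\qquad
 \tau^\pm=(T+S^\pm)\one_A+2\cdot\one_{A^c}.
\]
Each $\tau^\pm$ is determined by the path up to $T\wedge2$ and lies in $[T\wedge2,3]$, so it is a stopping time. Let $X^\pm$ be $W$ run on the clock equal to $s$ on $[0,1]$, to $\tau^\pm\wedge(2s-1)$ on $[1,2]$, and to $\tau^\pm+s-2$ afterwards. By optional stopping, $X^\pm$ is a continuous martingale.

On $A$, the pair $(\Sigma,S^\pm)$ has the law of $(\Sigma,S)$. This pair and the independent increments after $T$ determine $(P_1,P_2,X_2^\pm)$. Off $A$ that triple is unchanged. Hence it has the Brownian law. The increments after day two form an independent Brownian motion, so both $X^\pm$ realize the Brownian model.

On $A$, the conditional fourth moment of $X_2^\pm-X_1^\pm$ given the path up to $T$ is $D^2+6DS^\pm+3(S^\pm)^2$. The two fourth moments therefore differ by
\[
 6E\Big[\one_A\int_{1/2}^1\{Q_D(v)-Q_D(1-v)\}\{Q_S(v)-Q_S(1-v)\}\,dv\Big]>0.\qedhere
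\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:char}}
\begin{proof}
(i) In a realization, let $\Lambda^x$ be the local time of $X$ at $x$. Lemma \ref{lem:tanaka} gives
\[
 U_t^x(a,b)=\tfrac12E_{t-1}\int_{t-1}^t\one\{X([t-1,s])\subset(a,b)\}\,d\Lambda_s^x.
\]
The left side of (\ref{adm}) is the same expression with a different indicator, that of the running minimum lying in $(a',a]$ and the running maximum in $[b,b')$. It is therefore nonnegative.

Conversely, let the filter be admissible and fix $t\ge1$. Given $\omega_t$, draw $C$ from $\pi_t$. Apply Lemma \ref{lem:rost} with $\omega=\omega_{t-1}$, initial law $\pi_{t-1}$ and target $(L_t,C,H_t)$. Put $Z_s=B_{\tau\wedge(s/(1-s))}$ for $0\le s<1$ and $Z_1=B_\tau$. The process $Z-Z_0$ is continuous and dominated by its integrable range. Hence it is a martingale on $[0,1]$ in the filtration generated by $\omega$ and $Z$. Let $\mathcal K_t(\omega,z;\cdot)$ be a regular conditional law of $Z$ given $\omega$ and $Z_0=z$.

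Now draw $\omega_0$ from the model and $X_0$ from $\pi_0$. Successively draw the path on $[t-1,t]$ from $\mathcal K_t(\omega_{t-1},X_{t-1};\cdot)$, and let $P_t$ be its range. By induction, $\omega_t$ has the prescribed law and $X_t$ has conditional law $\pi_t$. Given $(\omega_{t-1},X_{t-1})$, the path on day $t$ is independent of the earlier path. Also $|X_s|\le\sum_{j=0}^tR_j$ for $s\le t$. Thus $X$ is a continuous martingale in the filtration generated by $\omega_0$ and $X$.

(ii) The conditions are necessary by Theorem \ref{thm:id} and (i), and sufficient by (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:center}}
\begin{proof}
(i) Every term of the series (\ref{Y}) vanishes, so $e_t=0$ for all $t$. For $t\ge1$, Lemma \ref{lem:os}(ii) with $g(x)=\one\{x>y\}$ gives
\[
 0=E\int_{P_t}(x-M_t)\one\{x>y\}\,dx=\tfrac12E\big[(H_t-y)^+(y-L_t)^+\big].
\]
Thus almost surely $(L_t,H_t)$ contains no rational $y$, and $R_t=0$.

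(ii) Assume $K>0$, fix $t\ge1$ and write $\varepsilon_t=\|e_t\|_p\le K/2$.

\emph{Step 1: $\varepsilon_t\ge a_pK$.} Take $g(x)=\operatorname{sgn}(x-M_{t-1})|x-M_{t-1}|^{p-2}$. On $P_t$ we have $|x-M_{t-1}|\le D:=R_t+R_{t-1}/2$, and $\|D\|_p\le3K/2$. Lemma \ref{lem:os}(ii) and H\"older's inequality give
\begin{equation}\label{J}
 EJ\le\varepsilon_tK\|D\|_p^{p-2},\qquad
 J:=\int_0^{R_t/2}v\{g(M_t+v)-g(M_t-v)\}\,dv.
\end{equation}
If $p\le3$, then $g'\ge(p-2)D^{p-3}$ on $P_t$, so $J\ge(p-2)R_t^3D^{p-3}/12$, read as zero when $R_t=0$. Applying H\"older's inequality to $R_t^p=(R_t^3D^{p-3})^{p/3}(D^p)^{1-p/3}$ gives $E(R_t^3D^{p-3})\ge K^3\|D\|_p^{p-3}$. Hence
\[
 \varepsilon_t\ge\frac{(p-2)K^2}{12\|D\|_p}\ge a_pK.
\]
If $p>3$, then $g'$ increases with the distance from $M_{t-1}$, so $g(M_t+v)-g(M_t-v)\ge2v^{p-2}$. Thus $J\ge2^{1-p}R_t^p/p$, and (\ref{J}) again gives $\varepsilon_t\ge a_pK$.

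\emph{Step 2: conditioning shrinks $e_t$.} Put
\[
 A=E_{t-1}e_t,\qquad S=(E_{t-1}e_t^2)^{1/2},\qquad Q=(E_{t-1}R_t^2)^{1/2}.
\]
By (\ref{e}) and (\ref{orth}),
\[
 S^2\le\tfrac12E_{t-1}(R_t|e_t|)=E_{t-1}(R_te_t^+)=E_{t-1}(R_te_t^-).
\]
We have $e_t^-\le|e_t-A|$ where $A\ge0$, and $e_t^+\le|e_t-A|$ where $A\le0$. Therefore $S^2\le Q(S^2-A^2)^{1/2}$, that is, $A^2\le S^2(1-S^2/Q^2)$. Since $p>2$, it follows that
\[
 |A|^p\le S^p-S^{p+2}/Q^2.
\]
H\"older's inequality and $\|Q\|_p\le K$ give $E(S^{p+2}/Q^2)\ge\|S\|_p^{p+2}/K^2$. The function $v^p-v^{p+2}/K^2$ increases on $[0,K/2]$, and $\|S\|_p\le\varepsilon_t$. Consequently, by Step 1,
\[
 \|A\|_p\le\varepsilon_t\Big(1-\frac{\varepsilon_t^2}{K^2}\Big)^{1/p}
 \le\varepsilon_t-\frac{\varepsilon_t^3}{pK^2}\le\varepsilon_t-c_pK.
\]

\emph{Step 3: summation.} By (\ref{e}), $E_{t-1}\lambda_t=e_{t-1}-A$, so
\[
 \|E_{t-1}\lambda_t\|_p\ge\varepsilon_{t-1}-\varepsilon_t+c_pK.
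\]
Summing over $t\le n$ proves the first assertion. In a stationary model the left side does not depend on $t$. Letting $n\to\infty$ and using Lemma \ref{lem:filt} and $|\lambda_t|\le\delta_t$, we obtain (\ref{gap}).

(iii) Run a Brownian motion until its range has length one. If it is then at its maximum, continue until its distance below the running maximum is $1/q$ times the running range. If it is at its minimum, use the mirror image of this rule. The second stage is a stopping rule of Az\'ema--Yor type \cite{AY}.

In the first case the minimum does not move again. Let $Z$ be the height above it and $S$ the running maximum of $Z$. By It\^o's formula, $S^q-qS^{q-1}(S-Z)$ is a local martingale during the second stage. It starts at $1$, vanishes when we stop, and equals $x^q$ when $S$ first reaches $x\ge1$. The earlier of these two times is finite, and the process is bounded until then. So the final range $R$ satisfies $\Pb(R\ge x)=x^{-q}$, and the rule stops almost surely. Since $ER<\infty$, the stopped path is a uniformly integrable martingale. It ends at distance $(1/2-1/q)R$ from its midrange.

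Reparametrize this path to $[0,1]$ by the clock $s/(1-s)$, join independent copies indexed by $\mathbb Z$, and shift so that $M_0=0$. This realizes a stationary model. In the decomposition
\[
 \lambda_t=(M_t-X_{t-1})+(X_{t-1}-M_{t-1}),
\]
the first term is integrable, symmetric and independent of the past. The second has modulus $(1/2-1/q)R_{t-1}$. This proves the bound. The last two assertions follow by letting $q\downarrow2$ and by taking $q=2$, respectively.
\end{proof}

\subsection{Proof of Theorem \ref{thm:model}}
\begin{proof}
Under (\ref{dens}) consecutive ranges meet, so $|\lambda_t|\le\delta_t$, and all moments of each $R_t$ are finite by induction. We check admissibility. Condition on $\cG_{t-1}$, and let $\bar F$ be the tail function of $f_t$. For a possible value $[l,u]$ of $P_t$, write $r=u-l$ and let $\theta,\eta,\pi_t$ take their corresponding values.

Run a Brownian motion from a point with law $\pi_{t-1}$ until its range reaches an independent length with density $f_t$. By Lemma \ref{lem:range}, its range has density (\ref{dens}). Given that range, it ends at $u$ with probability $\theta$ and at $l$ otherwise. Call this two-point law $\widetilde\pi$. It has the same mean as $\pi_t$. Let $\widetilde U^x$ be $U_t^x$ with $\widetilde\pi$ in place of $\pi_t$.

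For an unstopped Brownian motion started at $z$, consider the measure
\[
 m_z(\cdot)=\tfrac12E\int_0^\infty\one\Big\{\Big(\min_{[0,s]}B,\max_{[0,s]}B\Big)\in\cdot\Big\}\,d\Lambda_s^x.
\]
Lemma \ref{lem:tanaka} at the exit time of $(a,b)$ gives $m_z(l>a,\,u<b)=G_{a,b}(x,z)$. This function is smooth for $a<x\wedge z$, $b>x\vee z$, and tends to zero on the boundary of that region. Hence $m_z$ is carried by the region and has density
\[
 -\partial_l\partial_uG_{l,u}(x,z)=\frac{(x-l)(u-z)+(u-x)(z-l)}{r^3}.
\]
The independent stopping multiplies this density by $\bar F(r)$. Integrate over $z$ and put $\xi=(x-l)/r$. By Lemma \ref{lem:tanaka}, $\widetilde U^x(a,b)$ is the integral over $a<l<x<u<b$ of
\[
 \pi_{t-1}([l,u])\,\frac{\bar F(r)}{r}\,\{\xi\theta+(1-\xi)(1-\theta)\}.
\]

If $[l,u]\subset(a,b)$, then $G_{a,b}(x,\cdot)-G_{l,u}(x,\cdot)$ is affine on $[l,u]$, and $G_{l,u}(x,\cdot)$ vanishes at $l$ and $u$. Therefore $\int G_{a,b}(x,z)(\pi_t-\widetilde\pi)(dz)=\int G_{l,u}(x,z)\,\pi_t(dz)$. It follows that $U_t^x(a,b)$ is the integral over $a<l<x<u<b$ of
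\begin{equation}\label{posdens}
 \frac{\pi_{t-1}([l,u])}{r}\Big[\bar F(r)\{\xi\theta+(1-\xi)(1-\theta)\}
 -f_t(r)\int G_{l,u}(x,z)\,\pi_t(dz)\Big].
\end{equation}
The expression in braces is at least $\theta(1-\theta)$. Moreover,
\[
 \int G_{l,u}(x,z)\,\pi_t(dz)\le\int\frac{(z-l)(u-z)}{r}\,\pi_t(dz)=\frac{r\theta(1-\theta)}{1+\eta}.
\]
For $k\ge1$ we have $\int_\eta^\infty v^{k-1}e^{-v}dv\ge\eta^{k-1}e^{-\eta}$, that is, $rf_t(r)\le\eta\bar F(r)$. So (\ref{posdens}) is nonnegative. It does not depend on $(a,b)$, and (\ref{adm}) follows. Theorem \ref{thm:char}(i) supplies the realization.

Finally, for $t\ge3$,
\[
 \|h_t\|_2\le\mu+\tfrac12(\alpha+\beta)\sqrt{k(k+1)}\,(\|h_{t-1}\|_2+\|h_{t-2}\|_2)+\gamma\|h_{t-1}\|_2.
\]
The stated parameter condition thus implies (\ref{M}). Theorem \ref{thm:id} and Corollary \ref{cor:vol} give the remaining assertions.
\end{proof}

\subsection{Proof of Corollary \ref{cor:vol}}
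\begin{proof}
Use (\ref{osA}) below with $g=\one\{x>X_{t-1}\}$ and with $g=\one\{x<X_{t-1}\}$. This gives
\[
 \sigma_t^2=E_{t-1}(H_t-X_t)^2=E_{t-1}(X_t-L_t)^2.
\]
The average of the two expressions is (\ref{vol}). By Theorem \ref{thm:id} it depends only on the model.
\end{proof}

\subsection{Proof of Corollary \ref{cor:garch}}
\begin{proof}
By (\ref{e}), $nE\lambda_1=Ee_0-Ee_n$ is bounded in $n$, so $E\lambda_t=0$. Write $\lambda_t=h_t\epsilon_t$, where $\epsilon_t$ is the center of $v_t$. Unless $\epsilon_t=0$ almost surely, independence shows that both factors are integrable, and then $E\epsilon_t=0$. In either case $E(\lambda_t\mid\cF_{t-1})=0$. Now apply Lemma \ref{lem:filt} and Theorem \ref{thm:center}(i).
\end{proof}

\subsection{Proof of Corollary \ref{cor:third}}
\begin{proof}
The variable $V=R_1(\lambda_1-\bar\lambda)$ lies in $L^{3/2}$ and has mean zero. Lemma \ref{lem:os}(ii) with $g(x)=x-M_0-\bar\lambda$ gives $E(Ve_1)=ER_1^3/12$. By (\ref{e}),
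\[
 \sum_{j=1}^nE(V\lambda_{1+j})=E(Ve_1)-E(Ve_{1+n}).
\]
By (\ref{Y}), $e_t$ is a fixed function of $(\lambda_j,R_j)_{j\le t}$, so it is stationary and ergodic. Its averages converge in $L^3$ to a constant. Hence the Ces\`aro means of $E(Ve_{1+n})$ tend to zero.
\end{proof}

\subsection{Lemmas}
\begin{lem}\label{lem:os}
In any realization the following hold for $t\ge1$.

(i) For every $x$, $E_{t-1}[(Y_t-x)\one\{H_t\ge x\}]=E_{t-1}(X_{t-1}-x)^+$.

(ii) If $g$ is $\cA_{t-1}\otimes\mathcal B(\mathbb R)$-measurable and $E[R_t\int_{P_t}|g(x)|\,dx]<\infty$, then
\begin{equation}\label{osA}
 E\Big[\int_{P_t}(X_t-x)g(x)\,dx\,\Big|\,\cA_{t-1}\Big]=0.
\end{equation}
If moreover $g$ is $\cG_{t-1}\otimes\mathcal B(\mathbb R)$-measurable, then
\[
 E_{t-1}\Big[e_t\int_{P_t}g(x)\,dx\Big]=E_{t-1}\int_{P_t}(x-M_t)g(x)\,dx.
\]
\end{lem}
\begin{proof}
(i) Let $T$ be the first time $s\ge t-1$ with $X_s\ge x$. Then $\{T\le t\}=\{H_t\ge x\}$ and $(X_T-x)\one\{T\le t\}=(X_{t-1}-x)^+$. Apply optional stopping between $T\wedge t$ and $t$. Since $H_t$ is $\cG_t$-measurable, $X_t$ may then be replaced by $Y_t$.

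(ii) The same argument at the first visit to $x$ gives $E[(X_t-x)\one\{x\in P_t\}\mid\cA_{t-1}]=0$. Multiply by $g(x)$ and integrate, using Fubini's theorem and $|X_t-x|\le R_t$ on $P_t$. For the last formula, write $X_t-x=(X_t-M_t)-(x-M_t)$ and condition on $\cG_t$.
\end{proof}

\begin{lem}\label{lem:tanaka}
Let $Z$ be a continuous local martingale with local times $\Lambda^x$, let $\tau$ be a finite stopping time, and let $a\le x\le b$. With expectations conditional on the initial $\sigma$-field,
\[
 G_{a,b}(x,Z_0)-E\big[G_{a,b}(x,Z_\tau)\one\{Z([0,\tau])\subset(a,b)\}\big]
 =\tfrac12E\int_0^\tau\one\{Z([0,s])\subset(a,b)\}\,d\Lambda_s^x.
\]
\end{lem}
\begin{proof}
All terms vanish unless $x,Z_0\in(a,b)$. On $[a,b]$, the function $G_{a,b}(x,\cdot)$ vanishes at the endpoints and is linear apart from a jump of $-1$ in its slope at $x$. Apply Tanaka's formula up to the earlier of $\tau$ and the exit time of $(a,b)$. The stochastic integral has a bounded integrand and a bounded integrator, so its mean is zero.
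\end{proof}

The next lemma is Rost's potential criterion \cite{Rost} for the Markov process formed by Brownian motion and its two extremes. Compare also the random walk result of \cite{DR}. We include a proof because we need measurable dependence on the history. The limit step is the compactness argument of Baxter and Chacon \cite{BC}.

\begin{lem}\label{lem:rost}
Let $\omega$ take values in a Polish space, let $\pi(\omega,\cdot)$ be a probability kernel on $\mathbb R$, and let $L\le C\le H$ be real random variables. Suppose that
\[
 U^x(a,b)=\int G_{a,b}(x,z)\,\pi(\omega,dz)-E\big[G_{a,b}(x,C)\one\{a<L,\ H<b\}\mid\omega\big]
\]
satisfies the inequalities (\ref{adm}). Then some filtered space carries a copy of $\omega$ known at time zero, a Brownian motion $B$ with $B_0\sim\pi(\omega,\cdot)$, and a finite stopping time $\tau$, such that
\[
 \Big(\omega,\min_{[0,\tau]}B,\,B_\tau,\,\max_{[0,\tau]}B\Big)\stackrel{d}{=}(\omega,L,C,H).
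\]
\end{lem}
\begin{proof}
\emph{Step 1: rounding.} Fix $\epsilon=2^{-n}$. Work conditionally on $\omega$, outside the null set where (\ref{adm}) fails at some dyadic arguments. Round a real number to one of its two neighbors in $\epsilon\mathbb Z$ at random, preserving its mean. Let $O'$ be the rounding of a variable with law $\pi$, and let $C'$ be the rounding of $C$. With floors and ceilings taken in $\epsilon\mathbb Z$, put
\[
 L'=\lceil L\rceil\wedge C',\qquad H'=\lfloor H\rfloor\vee C'.
\]
Each of $L',C',H'$ is within $\epsilon$ of its original. For grid points $a\le x\le b$, the function $G_{a,b}(x,\cdot)$ is affine between neighboring grid points, and
\[
 G_{a,b}(x,C')\one\{a<L',\ H'<b\}=G_{a,b}(x,C')\one\{a<L,\ H<b\}.
\]
Rounding therefore leaves $U^x(a,b)$ unchanged at grid points.

\emph{Step 2: stopping a random walk.} Let $Q$ be the transition matrix of the triple (minimum, position, maximum) of simple random walk on $\epsilon\mathbb Z$, and let $N=\sum_{j\ge0}Q^j$. Let $m_0$ and $m_1$ be the laws of $(O',O',O')$ and $(L',C',H')$. For a state $i=(l_0,z,u_0)$, the Green function of the walk in an interval gives
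\[
 \sum_{a<l\le x\le u<b}N\big(i,(l,x,u)\big)=\frac2\epsilon\,G_{a,b}(x,z)\one\{a<l_0,\ u_0<b\},
\]
where the sum is over $l$ and $u$. Hence $\nu=m_0N-m_1N$ has finite entries, and
\[
 \nu(l,x,u)=\frac2\epsilon\big[U^x(l-\epsilon,u+\epsilon)-U^x(l,u+\epsilon)-U^x(l-\epsilon,u)+U^x(l,u)\big]\ge0.
\]
Also $\nu+m_1=m_0+\nu Q$. Put $V=\nu+m_1$. Start the chain from $m_0$, and at each visit to a state $i$ stop with probability $m_1(i)/V(i)$. The transition matrix of the surviving chain is $\widehat Q(i,i')=\{1-m_1(i)/V(i)\}Q(i,i')$, and $V=m_0+V\widehat Q$. Only finitely many states can lead to a given state, and $\widehat Q^j\le Q^j\to0$ entrywise. Iteration therefore gives $V=\sum_{j\ge0}m_0\widehat Q^j$. Thus $V$ is the expected number of visits, and the chain stops at $i$ with probability $m_1(i)$. In particular it stops almost surely. The stopping probabilities are measurable in $\omega$.

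\emph{Step 3: the limit.} Read the walk off $B$ at its first visit to the grid and its successive visits to a different grid point, using independent uniform variables for the stopping decisions. Let $\tau_\epsilon$ be the Brownian time of stopping. The extremes of $B$ on $[0,\tau_\epsilon]$ are within $\epsilon$ of those of the walk. So the quadruple in the statement, taken at $\tau_\epsilon$, converges in law to $(\omega,L,C,H)$. For $s,K>0$,
\[
 \Pb(\tau_\epsilon>s)\le\Pb\Big(\max_{[0,s]}B-\min_{[0,s]}B\le K\Big)+\Pb(H-L>K-4\epsilon).
\]
Hence $(\omega,B,\tau_\epsilon)$ is tight. Let $(\omega,B,\tau)$ be a subsequential limit in law. The quadruple is a continuous function of this triple, so it has the required law. For each $s$, the independence of $(\omega,B_{\cdot\wedge s},\tau_\epsilon\wedge s)$ from $B_{s+\cdot}-B_s$ passes to the limit. Therefore $B$ is a Brownian motion, and $\tau$ a stopping time, in the right-continuous filtration generated by $(\omega,B_{\cdot\wedge s},\tau\wedge s)$.
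\end{proof}

The following fact about the inverse range time is classical; see \cite{Imhof}.

\begin{lem}\label{lem:range}
Stop a Brownian motion started at $z$ when its range reaches length $r>0$. Its maximum $H$ is uniform on $[z,z+r]$. Given $H$, it ends at $H$ with probability $(H-z)/r$, and at $H-r$ otherwise.
\end{lem}
\begin{proof}
Take $z=0$ and let $A$ be the event of ending at $H$. For $0<y<r$, optional stopping at the first visit to $y$ gives $r\Pb(H\ge y,A^c)=E(H-y)^+$. By symmetry, $r\Pb(H\le y,A)=E(y-H)^+$. So on $A^c$ and on $A$ the variable $H$ has densities $\Pb(H>y)/r$ and $\Pb(H\le y)/r$. Their sum is $1/r$, and the second then equals $y/r^2$.
\end{proof}

\begin{lem}\label{lem:filt}
In a stationary model with integrable $\lambda_t$ and $R_t$, we have $E_{t-1}\lambda_t=E(\lambda_t\mid\cF_{t-1})$.
\end{lem}
\begin{proof}
Take $t=1$. Since $R_j-R_{j-2}=2(\delta_j-\delta_{j-1})$, each $R_0-R_{-2n}$ is $\cF_0$-measurable. By the ergodic theorem, the averages of $R_{-2n}$ converge to a variable $\zeta$ that is invariant under the two-day shift. Then $R_0-\zeta$ is $\cF_0$-measurable, so $\cG_0=\cF_0\vee\sigma(\zeta)$ up to null sets.

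For bounded measurable $\psi$, let $N_j=E(\psi(\zeta)\mid\cF_j)$. This is a martingale, and $N_2$ has the law of $N_0$. Hence $N_0=N_1=N_2$. For bounded $\cF_0$-measurable $Z$,
\[
 E[Z\psi(\zeta)\lambda_1]=E[ZN_1\lambda_1]=E[ZN_0\lambda_1]
 =E[Z\psi(\zeta)E(\lambda_1\mid\cF_0)].
\]
A monotone class argument completes the proof.
\end{proof}

\end{document}
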